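# Coefficient Thresholds for Semidefinite Aggregation Closures of the Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Gupte and Yıldırım proved that the theta body of a graph is the intersection of the Shor relaxations of all one-row aggregations of its quadratic edge constraints. Their aggregation weights are arbitrary real numbers. We ask how large integer weights must be for this to remain approximately true on graphs with $n$ vertices. For any fixed number $\kappa$ of rows, the threshold is $n^{1/(2\kappa)}$. For fixed $\varepsilon>0$, weights up to $n^{1/(2\kappa)+\varepsilon}$ give the theta body within a constant factor, whereas weights up to $n^{1/(2\kappa)-\varepsilon}$ can lose a power of $n$. We also show that the closure over all exact one-row aggregations is the theta body, but that exactness forces large weights. On perfect graphs, where 0/1 rows already give the stable set polytope, the worst-case loss $\rho$ of exact one-row aggregations with integer weights bounded by $\mu$ satisfies $\rho(\rho-1)=\Theta(n^2/\mu)$.

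*Keywords.* Stable set polytope, theta body, aggregation closure, coefficient size, lower bounds

## 1 Introduction

Constraint aggregation replaces a large system of nonconvex constraints by a few weighted sums, which are then convexified. Intersecting the resulting sets over all admissible weights gives an aggregation closure. The closure limits every method that selects weights from the admissible family, however many aggregations the method uses and however they are found.

Zhou, Gupte and Yıldırım [16] studied such closures for the stable set problem. They aggregate the edge equations $x_ix_j=0$ and apply the Shor semidefinite programming (SDP) relaxation. They prove that one row with real weights gives the theta body as its closure, and that one row with positive weights gives a variant that can be strictly larger. For perfect graphs, rows with 0/1 weights suffice. Positive rows are *exact*, meaning that the aggregated equation still describes the stable sets. They leave open whether exact rows with mixed signs can recover the theta body [16, §6.2].

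The aggregations used computationally in [8] and [16, Appendix D] have 0/1 weights, whereas the closure theorems for general graphs put no bound on the weights. This paper examines how far those theorems can be strengthened by restricting the weights to small integers.

### 1.1 Our Contributions

The main results are Theorems 3.1, 5.2 and 5.3. Consider aggregations with $\kappa$ rows and entries in $\{-\mu,\dots,\mu\}$, and put $\lambda=\sqrt n/(2\mu+1)^\kappa$. Theorem 3.1 shows that, up to polylogarithmic factors, the worst-case loss of their closure against the theta body lies between $\lambda^{1/(2\kappa+1)}$ and $1+\lambda$. This locates the threshold for every fixed $\kappa$, although the two bounds do not match below it. Theorem 5.2 answers the question on mixed signs affirmatively. Theorem 5.3 determines, up to constants, the cost of exactness for one bounded row on perfect graphs.

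We know of no earlier bounds on coefficient size for these closures. Sparsification results for theta-type parameters [4] control the number of nonzero weights rather than their size. For a single 0/1 row, a related obstruction is that a graph whose least eigenvalue is very small in absolute value, compared with its average degree, has a large clique [11]. Our lower bound allows signs, polynomially large entries and several rows, whose real combinations the SDP can exploit.

The new ingredient is a graph on which every good dual solution has edge weights at all scales over a range of about $\sqrt n$. Its analysis uses two known ideas: an energy estimate for matrices supported on a random graph, in a weaker form than that of Chen and Zhang [6], and a pigeonhole argument due to Goemans (see [14]).

Section 2 collects dual descriptions. Section 3 states the threshold theorem and proves the upper bound, and Section 4 proves the lower bound. Section 5 treats exact aggregations, and Section 6 lists open questions.

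### 1.2 Notation

We write $\mathbb S^n$ for the symmetric matrices of order $n$, $e$ for the all-ones vector, $J=ee^\top$, and $\chi^{\mathsf S}$ for the incidence vector of a set $\mathsf S$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The parameters $\kappa,\mu,\nu$ are positive integers.

## 2 Background & Preliminaries

Let $G=(\mathsf V,\mathsf E)$ be a simple graph with $n\ge2$ vertices and $m$ edges. The edges inside $\mathsf S\subseteq\mathsf V$ form $\mathsf E[\mathsf S]$. For $X\in\mathbb S^n$, let $X_{\mathsf E}\in\mathbb R^m$ be its vector of edge entries.

### 2.1 Relaxations

The set $\mathcal X(x):=\{X\in\mathbb S^n:\operatorname{diag}(X)=x,\ X\succeq xx^\top\}$ is compact and convex. It is nonempty exactly when $x\in[0,1]^n$, and its members have entries in $[-1,1]$. For $B\in\mathbb R^{\kappa\times m}$, define
$$
\begin{aligned}
\mathsf{TH}(G)&:=\{x:\exists X\in\mathcal X(x),\ X_{\mathsf E}=\mathbf 0\},\\
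\mathsf{TH}_\le(G)&:=\{x:\exists X\in\mathcal X(x),\ X_{\mathsf E}\le\mathbf 0\},\\
\mathsf R(G,B)&:=\{x:\exists X\in\mathcal X(x),\ BX_{\mathsf E}=\mathbf 0\}.
\end{aligned}
$$
The matrix $B$ is exact if and only if its columns indexed by $\mathsf E[\mathsf S]$ have a nonzero sum whenever $\mathsf E[\mathsf S]\neq\emptyset$ [16, Proposition 3.1].

Let $\mathsf{STAB}(G)$ be the stable set polytope and $\mathsf{QSTAB}(G)$ its relaxation by nonnegativity and clique inequalities. Then
$$\mathsf{STAB}(G)\subseteq\mathsf{TH}(G)\subseteq\mathsf{TH}_\le(G)\subseteq\mathsf{QSTAB}(G),\tag{1}$$
with equality for perfect graphs [16, Propositions 2.1 and 2.2]. We compare relaxations by
$$\operatorname{gap}(\mathsf P,\mathsf Q):=\min\{\rho\ge1:\mathsf P\subseteq\rho\,\mathsf Q\}.$$

### 2.2 Certificates

A *certificate* for $G$ is a matrix $K\succeq\mathbf 0$ with $K_{ij}=0$ for all distinct nonadjacent $i,j$. It is a *$B$-certificate* if $K_{\mathsf E}$ lies in the row space of $B$. It *cuts off* $x$ if $x^\top Kx>\operatorname{diag}(K)^\top x$. The following lemma is a form of the description of the Shor relaxation by convex quadratic inequalities [7].

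**Lemma 2.1.** *A point $x\in[0,1]^n$ lies outside $\mathsf R(G,B)$, $\mathsf{TH}(G)$ or $\mathsf{TH}_\le(G)$ if and only if it is cut off by a $B$-certificate, a certificate, or an entrywise nonnegative certificate, respectively.*

*Proof.* Let $\mathsf L$ be the row space of $B$, $\mathbb R^m$ or $\mathbb R^m_+$, respectively. Membership means that $X_{\mathsf E}$ lies in the polar cone $\mathsf L^\circ$ for some $X\in\mathcal X(x)$. In that case, every certificate with $K_{\mathsf E}\in\mathsf L$ satisfies $x^\top Kx\le\langle K,X\rangle\le\operatorname{diag}(K)^\top x$.

Otherwise, strict separation gives a symmetric matrix $A$, zero outside the edges, with $A_{\mathsf E}\in\mathsf L$ and $\min_{X\in\mathcal X(x)}\langle A,X\rangle>0$. With $v_i=x_i-x_i^2$, this says
$$\min\{\langle A,Y\rangle:Y\succeq\mathbf 0,\ \operatorname{diag}(Y)=v\}>-x^\top Ax.$$
The dual problem $\sup\{-y^\top v:A+\operatorname{Diag}(y)\succeq\mathbf 0\}$ is strictly feasible, so it has the same value. Hence some $K=A+\operatorname{Diag}(y)\succeq\mathbf 0$ satisfies $x^\top Ax>y^\top v$, which means that $K$ cuts off $x$. $\square$

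We record two consequences. For $0<\tau\le1$,
$$\tau e\in\mathsf R(G,B)\iff\tau\,e^\top Ke\le\operatorname{tr}K\ \text{ for all $B$-certificates }K.\tag{2}$$
If a nonnegative certificate has constant diagonal $\theta$ and satisfies $K\succeq\alpha J$ with $\alpha>0$, then
$$e^\top x\le\theta/\alpha\quad\text{for all }x\in\mathsf{TH}_\le(G).\tag{3}$$

The next lemma is the matrix form of the orthonormal representation inequalities [10]; see [5] for the variants of the theta body.

**Lemma 2.2.** *Let $\mathsf Q$ be $\mathsf{TH}(G)$ or $\mathsf{TH}_\le(G)$, let $\rho\ge1$, and let $x\in[0,1]^n\setminus\rho\,\mathsf Q$. There are $w\in[0,1]^n$ with $w^\top x>\rho$ and a certificate $W$ with*
$$\operatorname{diag}(W)=w,\qquad W\succeq ww^\top.\tag{4}$$
*If $\mathsf Q=\mathsf{TH}_\le(G)$, then $W$ can be taken nonnegative.*

*Proof.* Let $K$ cut off $\hat x=x/\rho$ as in Lemma 2.1. Write $K$ as the Gram matrix of vectors $\sqrt{K_{ii}}\,u^i$ with $\|u^i\|=1$. The vector $p=\sum_i\hat x_i\sqrt{K_{ii}}\,u^i$ is nonzero. Put $u^0=p/\|p\|$, $\alpha_i=\max\{0,(u^0)^\top u^i\}$ and $w_i=\alpha_i^2$. By Cauchy–Schwarz,
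$$\operatorname{diag}(K)^\top\hat x<\|p\|^2\le\Big(\sum_i\hat x_i\sqrt{K_{ii}}\,\alpha_i\Big)^2\le\big(\operatorname{diag}(K)^\top\hat x\big)(w^\top\hat x),$$
so $w^\top\hat x>1$. Let $W$ be the Gram matrix of the vectors $\alpha_iu^i$, where we reset $\alpha_i=w_i=0$ whenever $K_{ii}=0$; the displayed inequality remains valid. Each nonzero entry of $W$ has the sign of the corresponding entry of $K$. Finally, (4) follows from $(u^0)^\top(\alpha_iu^i)=w_i$. $\square$

## 3 Bounded Aggregations

### 3.1 The Threshold

Define the *bounded aggregation closure*
$$\mathsf R_{\kappa,\mu}(G):=\bigcap_{B\in\{-\mu,\dots,\mu\}^{\kappa\times m}}\mathsf R(G,B).$$
Let $\gamma(n,\kappa,\mu)$ be the maximum of $\operatorname{gap}(\mathsf R_{\kappa,\mu}(G),\mathsf{TH}(G))$ over connected graphs with $n$ vertices.

**Theorem 3.1.** *Write $\lambda=\sqrt n/(2\mu+1)^\kappa$.*

i) *For all $n\geq2$, $\kappa$ and $\mu$,*
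$$\gamma(n,\kappa,\mu)\le1+(13+24\lambda)\left\lceil\frac{\ln n}{\ln(2+1/\lambda)}\right\rceil.$$

ii) *There are an absolute constant $c>0$ and, for every $n\ge2$, a connected graph $G_n$ on $n$ vertices such that, for all $\kappa$ and $\mu$,*
$$\max_{x\in\mathsf R_{\kappa,\mu}(G_n)}e^\top x\ \ge\ \frac{c\,\lambda^{1/(2\kappa+1)}}{\ln^4n}\ \max_{x\in\mathsf{TH}_\le(G_n)}e^\top x.$$
*In particular, $\gamma(n,\kappa,\mu)\ge c\,\lambda^{1/(2\kappa+1)}/\ln^4n$.*

Thus the loss already occurs for the unweighted objective, and even against $\mathsf{TH}_\le$, which is the closure over positive real rows [16, Theorem 6.3]. Substituting into the two bounds gives the following.

**Corollary 3.2.**

i) *Fix $\kappa$ and $\theta\ge0$, and let $\mu=\lceil n^\theta\rceil$. If $\theta>1/(2\kappa)$, then $\gamma(n,\kappa,\mu)=O(1)$. If $\theta<1/(2\kappa)$, then $\gamma(n,\kappa,\mu)\ge n^{(1-2\kappa\theta)/(4\kappa+2)-o(1)}$.*

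ii) *With entries in $\{0,\pm1\}$, a constant gap is guaranteed by $\lceil\log_3n\rceil$ rows. Guaranteeing a polylogarithmic gap requires $\Omega(\ln n/\ln\ln n)$ rows.*

A real row with at most $\kappa$ distinct nonzero values lies in the row space of a 0/1 matrix with $\kappa$ rows. For fixed $\kappa$, the closure over all such real rows therefore also loses a factor of at least $n^{1/(4\kappa+2)-o(1)}$ on $G_n$.

### 3.2 Rounding the Weights

The upper bound uses unbiased random rounding of matrix entries, as in [1].

**Lemma 3.3.** *Let a certificate $W$ and a vector $w$ satisfy (4). Suppose that $0<\omega/\beta\le w_i\le\omega$ for all $i\in\mathsf S$. Then every $x\in\mathsf R_{1,\nu}(G)$ satisfies $\sum_{i\in\mathsf S}w_ix_i\le1+4\beta\sqrt n/\nu$.*

*Proof.* Set to zero all entries of $w$ and $W$ with an index outside $\mathsf S$. This preserves (4), and now $|W_{ij}|\le\omega$. Put $\eta=\omega/\nu$. Independently round each edge entry of $W$ to one of the two nearest multiples of $\eta$, preserving its mean. The rounded entries are $\eta b_{ij}$ with $b_{ij}\in\{-\nu,\dots,\nu\}$. The symmetric error matrix $N$ is supported on $\mathsf E[\mathsf S]$.

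For a unit vector $v$, Hoeffding's inequality gives $\Pr(|v^\top Nv|\ge2\eta\sqrt n)\le2\exp(-4n)$. The sphere has a $1/4$-net with at most $9^n$ points, and $\|N\|$ is at most twice the maximum of $|v^\top Nv|$ on it. Hence some outcome has $\|N\|\le4\eta\sqrt n$.

For this outcome, choose $X\in\mathcal X(x)$ with $b^\top X_{\mathsf E}=0$. Then $\langle W+N,X\rangle=w^\top x$, so
$$(w^\top x)^2\le\langle W,X\rangle\le w^\top x+4\eta\sqrt n\sum_{i\in\mathsf S}x_i\le\Big(1+\frac{4\beta\sqrt n}{\nu}\Big)w^\top x.\qquad\square$$

***Proof of Theorem 3.1(i).*** Let $\nu=((2\mu+1)^\kappa-1)/2$, so that $\sqrt n/\nu\le3\lambda$. Every integer in $[-\nu,\nu]$ has a $\kappa$-digit expansion in base $2\mu+1$ with digits in $[-\mu,\mu]$. Each row of such integers thus lies in the row space of a matrix in $\{-\mu,\dots,\mu\}^{\kappa\times m}$. Hence $\mathsf R_{\kappa,\mu}(G)\subseteq\mathsf R_{1,\nu}(G)$.

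Take $x\in\mathsf R_{1,\nu}(G)$, and let $w\in[0,1]^n$ and a certificate $W$ satisfy (4). Put $\beta=2+1/\lambda$. For each integer $0\le k<\lceil\ln n/\ln\beta\rceil$, the vertices with $\beta^{-k-1}<w_i\le\beta^{-k}$ contribute at most $1+12\beta\lambda=13+24\lambda$ to $w^\top x$, by Lemma 3.3. The remaining vertices have $w_i\le1/n$ and contribute at most 1. Lemma 2.2 completes the proof. $\square$

## 4 A Graph That Needs Weights at Every Scale

We start from a lexicographic power of the 5-cycle and delete each edge with probability $1/2$. The recursive structure forces a good certificate to have a large sum of entries inside blocks of every size. The random deletion prevents this sum from being carried by a few large entries. Together they force entries of every intermediate magnitude.

### 4.1 Construction

Let $n=5^h$ with $h\ge2$, and let $\mathsf V=\mathbb Z_5^h$. For $0\le k\le h$, a *$k$-block* is a set of $5^k$ vertices that agree in their first $h-k$ coordinates. Each $(k+1)$-block consists of five $k$-blocks indexed by $\mathbb Z_5$. Join two of these completely if their indices differ by $\pm1$, and say that the resulting edges have *level* $k$. Call this graph $P$.

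Put $\varphi=(\sqrt5-1)/2$. Let $Q$ have unit diagonal, the entry $\varphi\,5^{-k/2}$ on each edge of level $k$, and zeros elsewhere. For $K\in\mathbb S^n$, let $\sigma_k(K)$ be the sum of $K_{ij}$ over all ordered pairs $(i,j)$ in a common $k$-block. Thus $\sigma_0(K)=\operatorname{tr}K$ and $\sigma_h(K)=e^\top Ke$. The next lemma iterates Lovász's computation for the pentagon [13].

**Lemma 4.1.** *We have $Q\succeq J/\sqrt n$. Every certificate $K$ for $P$ satisfies $\sigma_{k+1}(K)\le\sqrt5\,\sigma_k(K)$ for $0\le k<h$.*

*Proof.* Let $A$ be the adjacency matrix of the 5-cycle. The matrix $I+\varphi A$ has eigenvalue $\sqrt5$ on $e$, and its other eigenvalues are $0$ and $1+\varphi^2$. Hence $I+\varphi A\succeq J/\sqrt5$. If the restriction of $Q$ to each $k$-block dominates $5^{-k/2}J$, then its restriction to a $(k+1)$-block dominates
$$5^{-k/2}(I+\varphi A)\otimes J\succeq5^{-(k+1)/2}J.$$
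The first claim follows by induction.

Within a $(k+1)$-block, sum the entries of $K$ over each pair of $k$-blocks. This gives a certificate $Z$ for the 5-cycle. The complementary graph is also a 5-cycle, with adjacency matrix $\bar A$. Therefore $\operatorname{tr}Z=\langle I+\varphi\bar A,Z\rangle\ge e^\top Ze/\sqrt5$. Now sum over all $(k+1)$-blocks. $\square$

Part (ii) below is a weak form, uniform over vertex subsets, of the estimate in [6, Theorem 3.1]. We include a direct proof by random projection and counting, a method used in [3].

**Lemma 4.2.** *There is a spanning subgraph $G$ of $P$ with the following properties.*

i) *Every $x\in\mathsf{TH}_\le(G)$ satisfies $e^\top x\le3\sqrt n\ln n$.*

ii) *If $K$ is a certificate for $G$ with $\operatorname{diag}(K)=\chi^{\mathsf S}$, and $0<\tau\le1$, then the entries of $K$ that are at least $\tau$ sum to at most $330\,|\mathsf S|\ln n/\tau$.*

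*Proof.* Keep each edge of $P$ independently with probability $1/2$. We show that each property fails with probability less than $1/2$.

(i) Let $N_{ij}=Q_{ij}$ on kept edges, $N_{ij}=-Q_{ij}$ on deleted edges, and $N_{ij}=0$ elsewhere. We use [15, Theorem 1.2]: for fixed $A_l\in\mathbb S^n$, independent uniform signs $\epsilon_l$, and $\theta\geq0$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_l\epsilon_lA_l\Big)\ge\theta\Big)\le n\exp\Big(-\frac{\theta^2}{2\|\sum_lA_l^2\|}\Big).$$
Write $-N$ in this form with one summand per edge. Each vertex meets $2\cdot5^k$ edges of level $k$, so $\sum_lA_l^2=2\varphi^2hI\preceq(\ln n)I$. Thus $N\succeq-(2\ln n)I$ with probability at least $1-1/n$. In that case $Q+N+(2\ln n)I$ is a nonnegative certificate for $G$ that dominates $J/\sqrt n$. Its diagonal is $1+2\ln n$, and (3) gives (i).

(ii) Given a nonempty set $\mathsf S$, an integer $r\ge40\ln n$, and vectors $s^i\in\{\pm1\}^r$ for $i\in\mathsf S$, define
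$$\mathsf F=\big\{\{i,j\}\subseteq\mathsf S:\ i\ne j,\ (s^i)^\top s^j>2\sqrt{r\ln n}\big\}.$$
A fixed set $\mathsf F$ consists of edges of $G$ with probability at most $2^{-|\mathsf F|}$. The probability that this happens for some choice with $|\mathsf F|\ge2r|\mathsf S|$ is therefore at most
$$\sum_{l\ge1}\ \sum_{r\ge40\ln n}n^l\,2^{rl}\,2^{-2rl}\le\sum_{l\ge1}2n^{-26l}<\tfrac12.$$
Suppose that it happens for no such choice. We deduce (ii).

Given $K$ and $\tau$, let $r=\lceil40\ln n/\tau^2\rceil$. Write $K_{ij}=(u^i)^\top u^j$ with unit vectors $u^i$, $i\in\mathsf S$. Let $s^i$ list the signs of the inner products of $u^i$ with $r$ independent standard Gaussian vectors. Then $(s^i)^\top s^j$ is a sum of $r$ independent signs, each with mean $\frac2\pi\arcsin K_{ij}$ [9].

The expectation of this sum is zero if $K_{ij}=0$, and is at least $2r\tau/\pi\ge4\sqrt{r\ln n}$ if $K_{ij}\ge\tau$. By Hoeffding's inequality, a deviation of $2\sqrt{r\ln n}$ in a given direction has probability at most $n^{-2}$. So for some outcome, $\mathsf F$ contains every pair with $K_{ij}\ge\tau$ and no pair with $K_{ij}=0$. It then consists of edges of $G$, and hence $|\mathsf F|<2r|\mathsf S|$.

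Consequently, the number $\psi(\tau)$ of entries of $K$ that are at least $\tau$ satisfies $\psi(\tau)\le(4r+1)|\mathsf S|\le165|\mathsf S|\ln n/\tau^2$, for every $\tau\in(0,1]$. The sum of these entries is
$$\tau\psi(\tau)+\int_\tau^1\psi(t)\,dt\le\frac{330|\mathsf S|\ln n}{\tau}.\qquad\square$$

### 4.2 Scales of a Certificate

Fix $G$ as in Lemma 4.2. The next result holds for arbitrary real aggregation matrices.

**Proposition 4.3.** *Let $1\le\rho\le\sqrt n$ and $\delta=10^6\rho^2\ln^3n$. If $(\rho/\sqrt n)e\notin\mathsf R(G,B)$, then the row space of $B$ contains a vector that has a component in $[\alpha,\delta\alpha]$ for every $\alpha$ with $1/(\rho\sqrt n)\le\alpha\le1/\delta$.*

*Proof.* By (2), there is a $B$-certificate $K$ with $\operatorname{tr}K=n$ and $e^\top Ke>n^{3/2}/\rho$. We first pass to a constant diagonal. Round each diagonal entry up to the nearest member of $\{1,2,4,\dots\}$. The matrix remains a $B$-certificate, $e^\top Ke$ does not decrease, and now $\operatorname{tr}K\le3n$.

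The diagonal values partition $\mathsf V$ into at most $3\ln n$ classes. Put $\xi=9\rho\ln n$. By Cauchy–Schwarz,
$$\sum_{\text{classes }\mathsf S}(\chi^{\mathsf S})^\top K\chi^{\mathsf S}\ge\frac{e^\top Ke}{3\ln n}\ge\frac{\sqrt n}{\xi}\operatorname{tr}K.$$
Hence some class $\mathsf S$ satisfies $(\chi^{\mathsf S})^\top K\chi^{\mathsf S}\ge(\sqrt n/\xi)\sum_{i\in\mathsf S}K_{ii}$. Rescale $K$ so that its diagonal on $\mathsf S$ is 1. We show that $K_{\mathsf E}$ is the required vector.

Let $\hat K$ agree with $K$ on $\mathsf S\times\mathsf S$ and vanish elsewhere. It is a certificate for both $G$ and $P$, and $\sigma_h(\hat K)\ge|\mathsf S|\sqrt n/\xi$. Lemma 4.1 gives
$$\sigma_k(\hat K)\ge|\mathsf S|\,5^{k/2}/\xi,\qquad0\le k\le h.\tag{5}$$

Put $\tau_k=5^{-k/2}/(3\xi)$. Every $\alpha$ in the stated range satisfies $\tau_h<\alpha\le\tau_0$, so there is a $k$ with $\alpha\le\tau_k<\sqrt5\,\alpha$. Define
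$$\tau=990\,\xi\,5^{-k/2}\ln n=2970\,\xi^2\tau_k\ln n.$$
Since $2970\cdot81\sqrt5<10^6$, we have $\tau\le\delta\alpha\le1$.

At most $|\mathsf S|5^k$ pairs in $\mathsf S\times\mathsf S$ lie in a common $k$-block. The entries smaller than $\tau_k$ therefore contribute at most $|\mathsf S|5^{k/2}/(3\xi)$ to $\sigma_k(\hat K)$. By Lemma 4.2(ii), the entries that are at least $\tau$ contribute at most the same amount. Comparing with (5), some entry lies in $[\tau_k,\tau)\subseteq[\alpha,\delta\alpha]$. It is strictly between 0 and 1, so it is a component of $K_{\mathsf E}$. $\square$

### 4.3 Scales in the Row Space of an Integer Matrix

Goemans's lemma (see [14]) bounds the length of a geometrically decreasing sequence of signed subset sums. We use a mixed-radix version of the pigeonhole argument, which bounds the range of the sequence instead.

**Lemma 4.4.** *Let $n\geq25$, $\delta\ge1$, $\varepsilon\ge1/n$ and $B\in\{-\mu,\dots,\mu\}^{\kappa\times m}$. Suppose that, for some $z\in\mathbb R^\kappa$, the vector $B^\top z$ has a component in $[\alpha,\delta\alpha]$ whenever $\varepsilon\le\alpha\le1/\delta$. Then*
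$$1/\varepsilon\le4\delta\,\big(4\delta(2\mu+1)\ln^2n\big)^\kappa.$$

*Proof.* We may assume $\varepsilon\le1/\delta$, since otherwise the claim is immediate. Put $\zeta=2\ln n$. Choose a component $\alpha_1\in[\varepsilon,\delta\varepsilon]$. As long as $\zeta\alpha_k\le1/\delta$, choose a component $\alpha_{k+1}\in[\zeta\alpha_k,\delta\zeta\alpha_k]$.

All chosen components lie in $[1/n,1]$, so the process stops at some $\alpha_q$ with $q\le1+\ln n\le\zeta$. Define $\alpha_{q+1}=\delta\zeta\alpha_q>1$. Then $\alpha_{k+1}/\alpha_k\in[\zeta,\delta\zeta]$ for $1\le k\le q$.

Consider the sums $\sum_{k=1}^qd_k\alpha_k$ with integer digits $0\le d_k<\lfloor\alpha_{k+1}/\alpha_k\rfloor$. They are pairwise distinct, because
$$\sum_{l<k}d_l\alpha_l\le\sum_{l<k}(\alpha_{l+1}-\alpha_l)<\alpha_k.$$
Their number is
$$\prod_{k=1}^q\Big\lfloor\frac{\alpha_{k+1}}{\alpha_k}\Big\rfloor\ge\Big(1-\frac1\zeta\Big)^q\,\frac{\alpha_{q+1}}{\alpha_1}\ge\frac1{4\delta\varepsilon}.$$
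On the other hand, each of $\alpha_1,\dots,\alpha_q$ is the inner product of $z$ with a column of $B$. Each sum thus equals $z^\top v$ for some $v\in\mathbb Z^\kappa$ with $\|v\|_\infty\le\delta\zeta^2\mu$. There are at most $(\delta\zeta^2(2\mu+1))^\kappa$ such vectors. $\square$

***Proof of Theorem 3.1(ii).*** First let $n=5^h$ and $G$ be as above, and put
$$\rho=\frac{\lambda^{1/(2\kappa+1)}}{5\cdot10^6\ln^3n}\le\sqrt n.$$
We claim that $(\rho/\sqrt n)e\in\mathsf R_{\kappa,\mu}(G)$. If $\rho\le1$, this follows from (2), since Lemma 4.1 gives $e^\top Ke\le\sqrt n\operatorname{tr}K$ for every certificate. If $\rho>1$ and the claim fails, apply Proposition 4.3 and then Lemma 4.4 with $\varepsilon=1/(\rho\sqrt n)$. We obtain the contradiction
$$\lambda\le\frac{4\delta}{\rho}\,(4\delta\ln^2n)^\kappa\le\big(4\cdot10^6\rho\ln^3n\big)^{2\kappa+1}<\lambda.$$
Thus the closure contains a point of value $\rho\sqrt n$, whereas the maximum over $\mathsf{TH}_\le(G)$ is at most $3\sqrt n\ln n$.

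For an arbitrary order $n'>25$, let $n\ge n'/5$ be the largest power of 5 strictly below $n'$. Add to $G$ a set of $n'-n$ vertices adjacent to all other vertices. The resulting graph $G_{n'}$ is connected. Our point, padded with zeros, lies in its closure, since each lifted matrix can also be padded with zeros. The new vertices form a clique, so by (1) the maximum over $\mathsf{TH}_\le$ increases by at most 1. This proves the bound for $n'>25$. The smaller orders are covered by decreasing $c$. $\square$

### 4.4 An Explicit Example for One Row

For $\kappa=\mu=1$, Theorem 3.1 gives a gap of $n^{1/6-o(1)}$. A different construction does better in this case.

**Proposition 4.5.** *There is an explicit infinite family of graphs with $\operatorname{gap}(\mathsf R_{1,1}(G),\mathsf{TH}_\le(G))=\Omega(n^{1/4})$.*

*Proof.* For infinitely many $p$, Alon [2] constructed a triangle-free $d$-regular graph $H$ on $p$ vertices with $d=\Theta(p^{2/3})$, whose adjacency matrix $A$ has all nontrivial eigenvalues in $[-\theta,\theta]$ with $\theta=O(p^{1/3})$. Replace each vertex by a clique of size $s=\lceil\sqrt d\rceil$, called a *class*, and each edge by a complete bipartite graph. The resulting graph $G$ has $n=ps=\Theta(p^{4/3})$ vertices. Applying (3) to $(A+\theta I)\otimes J\succeq(d/p)J$ shows that $e^\top x=O(p^{2/3})$ on $\mathsf{TH}_\le(G)$.

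We show that $e^\top Ke\le7s\operatorname{tr}K$ for every certificate $K$ with off-diagonal entries in $\{0,\pm1\}$. By (2) and scaling, $\mathsf R_{1,1}(G)$ then contains $e/(7s)$. This point has value $p/7$, which proves the proposition.

Let $y=\operatorname{diag}(K)$. The entries within classes sum to at most $s\operatorname{tr}K$. To bound the others, note that positive semidefiniteness is preserved if we delete the off-diagonal entries within a class and add $s$ to its diagonal entries. Do this for all classes adjacent to the class of a vertex $i$, and let $\mathsf T$ be their union. Since $H$ is triangle-free, the submatrix on $\mathsf T$ becomes diagonal, and the Schur complement gives
$$\sum_{j\in\mathsf T}\frac{K_{ij}^2}{y_j+s}\le y_i.$$
As $K_{ij}\le K_{ij}^2$, the entries between classes that have an endpoint $j$ with $y_j\le s$ sum to at most $4s\operatorname{tr}K$.

Finally, restrict $K$ to the vertices with $y_i>s$, modify every class in the same way, and sum the entries over pairs of classes. This gives a certificate $Z$ for $H$ with $\operatorname{tr}Z\le2\operatorname{tr}K$. The Schur complement now gives $\sum_{l\ne k}Z_{kl}^2/Z_{ll}\le Z_{kk}$, omitting terms with $Z_{ll}=0$. By Cauchy–Schwarz over the ordered edges of $H$, the remaining entries sum to
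$$\sum_{k\ne l}Z_{kl}\le(\operatorname{tr}Z)^{1/2}(d\operatorname{tr}Z)^{1/2}\le2s\operatorname{tr}K.\qquad\square$$

## 5 Exact One-Row Aggregations

Appending an all-ones row makes any aggregation exact, so we study the cost of exactness for a single row. Let $\mathsf R^{\rm ex}_{1,\mu}(G)$ be the intersection of $\mathsf R(G,B)$ over all exact $B\in\{-\mu,\dots,\mu\}^{1\times m}$. Let $\mathsf R^>_{1,\mu}(G)$ be the intersection over $B\in\{1,\dots,\mu\}^{1\times m}$. Positive rows are exact, so $\mathsf R^{\rm ex}_{1,\mu}(G)\subseteq\mathsf R^>_{1,\mu}(G)$.

### 5.1 The Exact Closure

**Lemma 5.1.** *Let a certificate $W$ and a vector $w$ satisfy (4). Suppose that $b\in\mathbb R^m$ and $\eta>0$ satisfy $\|W_{\mathsf E}-\eta b\|_\infty\le\varepsilon$. Then every $x\in\mathsf R(G,b^\top)$ satisfies $w^\top x\,(w^\top x-1)\le2m\varepsilon$.*

*Proof.* For $X\in\mathcal X(x)$ with $b^\top X_{\mathsf E}=0$,
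$$(w^\top x)^2\le\langle W,X\rangle=w^\top x+2(W_{\mathsf E}-\eta b)^\top X_{\mathsf E}\le w^\top x+2m\varepsilon.\qquad\square$$

**Theorem 5.2.** *If $\mu\ge(m+1)\nu+1$, then $\operatorname{gap}(\mathsf R^{\rm ex}_{1,\mu}(G),\mathsf{TH}(G))\le1+2m/\nu$. Consequently, the intersection of $\mathsf R(G,B)$ over all exact rows $B$ equals $\mathsf{TH}(G)$.*

*Proof.* Let $x\in[0,1]^n$ lie outside $(1+2m/\nu)\mathsf{TH}(G)$, and take $W,w$ from Lemma 2.2. Define
$$b_{ij}=(m+1)\lfloor\nu W_{ij}\rfloor+1,\qquad(i,j)\in\mathsf E.$$
Then $|b_{ij}|\le\mu$. The sum of $b$ over $\mathsf E[\mathsf S]$ is congruent to $|\mathsf E[\mathsf S]|$ modulo $m+1$, so $b^\top$ is exact. Lemma 5.1, with $\eta=1/((m+1)\nu)$ and $\varepsilon=1/\nu$, shows that $x\notin\mathsf R(G,b^\top)$.

The second assertion follows by letting $\nu\to\infty$, because $\mathsf{TH}(G)$ is closed and is contained in every $\mathsf R(G,B)$. $\square$

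The weakness of the positive closure found in [16] is therefore caused by the sign restriction. With bounded weights, however, exactness itself has a cost.

### 5.2 The Cost of Exactness

For a perfect graph, $\mathsf R_{1,1}(G)=\mathsf{STAB}(G)$ by [16, Theorem 5.4]. Exact rows can need weights of order $n^2$ merely to come within a constant factor.

**Theorem 5.3.**

i) *For every graph, $\rho=\operatorname{gap}(\mathsf R^>_{1,\mu}(G),\mathsf{TH}_\le(G))$ satisfies $\rho(\rho-1)\le2m/\mu$.*

ii) *For every $n\ge7$, there is a connected perfect graph on $n$ vertices such that, for every $\mu$, the number $\rho=\operatorname{gap}(\mathsf R^{\rm ex}_{1,\mu}(G),\mathsf{STAB}(G))$ satisfies*
$$\rho(\rho-1)\ge\frac{2\lfloor(n-1)/3\rfloor^2}{27\mu}.$$

*Hence, for both closures, the worst-case gap $\rho$ to $\mathsf{STAB}(G)$ over perfect graphs with $n\ge7$ vertices satisfies $\rho(\rho-1)=\Theta(n^2/\mu)$, uniformly in $\mu$.*

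The lower bound rests on a zero-sum property of exact weights on a complete bipartite graph. The greedy ordering in its proof is classical; see [12].

**Lemma 5.4.** *Let $D\in\mathbb Z^{r\times r}$, and suppose that no nonempty set of entries from one column sums to zero. Then $\beta:=\max_{s,t\in\{\pm1\}^r}s^\top Dt\ge r^2/3$.*

*Proof.* Let $a$ be a column and $\alpha=\|a\|_\infty$. Starting from the sum 0, add an unused positive entry when the current sum is nonpositive, and an unused negative entry when it is positive. Stop when no suitable entry remains.

The partial sums lie in $\{1-\alpha,\dots,\alpha\}$ and are distinct by hypothesis. So fewer than $2\alpha$ entries are used. The unused entries are nonzero and have a common sign, and the final partial sum is zero or has that sign. Hence $r\le2\|a\|_\infty+|e^\top a|$.

Now $\beta=\max_s\sum_a|s^\top a|$, where $a$ runs over the columns. Taking $s=e$ gives $\sum_a|e^\top a|\le\beta$. For uniformly random $s$, Jensen's inequality gives $\mathbb E|s^\top a|\ge\|a\|_\infty$, so $\sum_a\|a\|_\infty\le\beta$. Summing over the columns yields $r^2\le3\beta$. $\square$

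***Proof of Theorem 5.3.*** (i) Let $\hat\rho\ge1$ solve $\hat\rho(\hat\rho-1)=2m/\mu$. Given $x\in[0,1]^n\setminus\hat\rho\,\mathsf{TH}_\le(G)$, take $w$ and a nonnegative $W$ from Lemma 2.2. Put $b_{ij}=\max\{1,\lceil\mu W_{ij}\rceil\}\in\{1,\dots,\mu\}$. Lemma 5.1 with $\eta=\varepsilon=1/\mu$ gives $x\notin\mathsf R(G,b^\top)$.

(ii) Let $r=\lfloor(n-1)/3\rfloor$. Take the disjoint union of a clique on $r$ vertices and a complete bipartite graph with $r$ vertices on each side. Add $n-3r$ vertices adjacent to all other vertices. This graph is connected and perfect.

Let $\hat\rho\in[1,r]$ solve $\hat\rho(\hat\rho-1)=2r^2/(27\mu)$. Let $x$ equal $\hat\rho/r$ on the clique, $1/3$ on the bipartite graph, and 0 on the added vertices. Its sum over the clique is $\hat\rho$, so it suffices to show that $x\in\mathsf R(G,b^\top)$ for every exact $b\in\{-\mu,\dots,\mu\}^m$.

Let $D$ be the $r\times r$ matrix of weights on the bipartite graph. A vertex on one side and any nonempty subset of the other side induce a star. Exactness therefore gives the hypothesis of Lemma 5.4. Let $s,t$ attain $\beta\ge r^2/3$.

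Define $X^\pm=xx^\top+Y^\pm$, where $Y^\pm$ is block diagonal with the blocks
$$\frac{\hat\rho(r-\hat\rho)}{r(r-1)}\Big(I-\frac Jr\Big),\qquad\frac29\begin{pmatrix}s\\ \pm t\end{pmatrix}\begin{pmatrix}s\\ \pm t\end{pmatrix}^{\!\top},\qquad\mathbf 0$$
on the three parts. These blocks are positive semidefinite with diagonal entries $x_i-x_i^2$, so $X^\pm\in\mathcal X(x)$.

Each clique edge has $X^\pm_{ij}=\hat\rho(\hat\rho-1)/(r(r-1))$. The clique thus contributes at most $\mu\hat\rho(\hat\rho-1)/2=r^2/27\le\beta/9$ in absolute value to $b^\top X^\pm_{\mathsf E}$. The bipartite graph contributes $(e^\top De\pm2\beta)/9$, where $|e^\top De|\le\beta$. All other edges contribute zero. Therefore
$$b^\top X^-_{\mathsf E}\le0\le b^\top X^+_{\mathsf E},$$
and a convex combination of $X^+$ and $X^-$ shows that $x\in\mathsf R(G,b^\top)$.

The final assertion follows from (i), (ii) and (1). $\square$

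## 6 Concluding Remarks and Future Directions

With a fixed number of rows, the closure theorem of [16] survives within a constant factor when each column can take $n^{1/2+\varepsilon}$ values from an integer box, and can fail by a power of $n$ when it can take only $n^{1/2-\varepsilon}$. Exactness does not weaken the unrestricted one-row closure, but it forces weights of order $n^2$ even on perfect graphs. The following questions remain open.

i) What is the exact order of $\gamma(n,\kappa,\mu)$ below the threshold? For $\kappa=\mu=1$, our bounds are $\Omega(n^{1/4})$, for infinitely many $n$, and $O(\sqrt n\ln n)$.

ii) Does a constant gap with entries in $\{0,\pm1\}$ require $\Omega(\ln n)$ rows? Corollary 3.2 leaves a factor of $\ln\ln n$.

iii) How large must exact one-row weights be to approximate $\mathsf{TH}(G)$ within a constant factor on all graphs? Theorems 5.2 and 5.3 place the answer between $\Omega(n^2)$ and $O(n^4)$.

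## References

[1] D. Achlioptas and F. McSherry. "Fast computation of low-rank matrix approximations". *Journal of the ACM*, vol. 54, no. 2 (2007).

[2] N. Alon. "Explicit Ramsey graphs and orthonormal labelings". *Electronic Journal of Combinatorics*, vol. 1 (1994), R12.

[3] S. Ben-David, N. Eiron, and H. U. Simon. "Limitations of learning via embeddings in Euclidean half spaces". *Journal of Machine Learning Research*, vol. 3 (2002), pp. 441–461.

[4] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato. "Sparse sums of positive semidefinite matrices". arXiv:1107.0088 (2011).

[5] M. K. de Carli Silva and L. Tunçel. "An axiomatic duality framework for the theta body and related convex corners". arXiv:1412.2103 (2014).

[6] Z. Chen and X.-D. Zhang. "The order of the inertia bound for random graphs". arXiv:2611.27000 (2026).

[7] T. Fujie and M. Kojima. "Semidefinite programming relaxation for nonconvex quadratic programs". *Journal of Global Optimization*, vol. 10 (1997), pp. 367–380.

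[8] L. Galli and A. N. Letchford. "On the Lovász theta function and some variants". *Discrete Optimization*, vol. 25 (2017), pp. 159–174.

[9] M. X. Goemans and D. P. Williamson. "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming". *Journal of the ACM*, vol. 42, no. 6 (1995), pp. 1115–1145.

[10] M. Grötschel, L. Lovász, and A. Schrijver. "Relaxations of vertex packing". *Journal of Combinatorial Theory, Series B*, vol. 40, no. 3 (1986), pp. 330–343.

[11] Z. Jin, A. Milojević, I. Tomon, and S. Zhang. "From small eigenvalues to large cuts, and Chowla's cosine problem". Preprint (2025).

[12] J.-L. Lambert. "Une borne pour les générateurs des solutions entières positives d'une équation diophantienne linéaire". *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 305 (1987), pp. 39–40.

[13] L. Lovász. "On the Shannon capacity of a graph". *IEEE Transactions on Information Theory*, vol. 25, no. 1 (1979), pp. 1–7.

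[14] T. Radzik. "Newton's method for fractional combinatorial optimization". In: *Proceedings of the 33rd Symposium on Foundations of Computer Science*. 1992, pp. 659–669.

[15] J. A. Tropp. "User-friendly tail bounds for sums of random matrices". *Foundations of Computational Mathematics*, vol. 12 (2012), pp. 389–434.

[16] H. Zhou, A. Gupte, and E. A. Yıldırım. "Aggregated quadratic formulations and semidefinite relaxations of the stable set polytope". Preprint (July 2026).
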